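# How Many Unlabeled Pairs Does Two-View Maximum Margin Learning Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-view methods such as SVM_2K save labels by discarding the predictors that the other view cannot reproduce. Their analysis asks for about $C_1^2+C_2^2$ unlabeled pairs, where $C_1\le C_2$ are the norm bounds in the two views. We show that the complex view can do this work without being learned. Fix the disagreement tolerance and a bound on the outputs of the simpler predictor. If disagreement is measured in $L_2$, then $O(C_1C_2\sqrt{\log C_2})$ pairs and $O(C_2^2\log C_2)$ unpaired examples recover the reduced class, up to a factor two in its parameters, for every distribution and all bounded kernels. In the worst case the geometric mean $C_1C_2$ is necessary. For every other finite exponent $p\ge1$, and for agreement of signs, $C_2^{2-o(1)}$ pairs are necessary even when both marginals are known. Without unpaired data the same holds for $L_2$.

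## 1 Introduction

Szedmak and Shawe-Taylor [1] use unlabeled data to shrink the function class of a two-view SVM. They keep only the predictors whose outputs in the two views are close in $L_1$, and they measure the gain by Rademacher complexity. Their estimate of the disagreement becomes accurate after about $C_1^2+C_2^2$ unlabeled pairs. This is as many as the labels needed to learn the more complex view directly. Single inputs are often plentiful while matched pairs are not, so we ask how many pairs the reduction really requires.

We show that for squared disagreement and bounded outputs the answer is, up to a factor $\sqrt{\log C_2}$, the geometric mean of $C_1^2$ and $C_2^2$. We also show that the square is the only power for which a polynomial saving is possible. Four lines of earlier work bear on this.

**Agreement between views** goes back to Blum and Mitchell [2], with a general theory in Balcan and Blum [3]. Squared disagreement is analyzed by Rosenberg and Bartlett [4] and Kakade and Foster [5]; see the survey [6]. These analyses take the reduced class as given, or estimate disagreement uniformly over both views.

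**Estimation without learning** is possible for a single regression problem. With known covariance and bounded moments, the residual variance in dimension $d$ can be estimated from $O(\sqrt d)$ examples, see Kong and Valiant [7]. We use a statistic of the same type, with the sample splitting of Angrist and Krueger [8], and control it uniformly over a function class.

**One-sided recovery** shows a geometric mean in a parametric model: the singular vectors on the short side of a noisy rectangular matrix, see Cai and Zhang [9]. We assume no noise model, low rank or spectral gap, and the first view need not be linear.

**Moment matching** gives nearly linear lower bounds for support size [10], and singles out the even exponents in the estimation of $L_p$ norms [11]. Our lower bounds use this method. Here the even exponents above two are hard as well.

Section 2 gives the optimization problem. Section 3 presents the upper and lower bounds, and Section 4 constructs the hard instances. The tools and the two longer calculations are in the appendices.

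## 2 Optimization Framework

An example $(x,z,y)$ has two views and a label $y\in\{-1,1\}$, and is drawn from an unknown distribution $P$. The feature maps $\phi_1,\phi_2$ take values in the unit balls of separable Hilbert spaces. Biases are absorbed in the features. We write
$$f_w(x)=\langle w,\phi_1(x)\rangle,\qquad g_v(z)=\langle v,\phi_2(z)\rangle ,$$
and $\|h\|_p$ for the norm of a function in $L_p(P)$. The learner receives three independent samples: $m_L$ labeled examples, $m_U$ unlabeled pairs $(x_i,z_i)$, and $m_S$ single inputs $z$.

Throughout, $B\ge1$, $1\le C_1\le C_2$ and $0<D\le1$. The $\gamma_i$ are independent standard Gaussians, and $c$ denotes positive absolute constants unless a dependence is shown. Suprema are assumed measurable.

The first view uses a class $\mathcal H$ of functions with values in $[-B,B]$ such that, for all finite sequences $(x_i)$ and real vectors $t$,
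$$\mathbb E\sup_{h\in\mathcal H}\Big|\sum_i\gamma_it_ih(x_i)\Big|\le C_1\|t\|. \tag{1}$$
The main example is the *clipped SVM class*: the functions $f_w$ with $\|w\|\le C_1$, truncated to $[-B,B]$. It satisfies (1) by the Sudakov–Fernique inequality. For $B=C_1$ nothing is truncated. A class of classifiers of VC dimension $V\ge 1$ satisfies (1) with $C_1=O(\sqrt V)$, by Dudley's entropy bound.

Infinitely many pairs would reduce $\mathcal H$ to
$$\mathcal F^p_{C_2,D}=\{h\in\mathcal H:\ \|h-g_v\|_p\le D\ \text{ for some }\ \|v\|\le C_2\}.$$
The synthesis constraint of [1] corresponds to $p=1$.

For $p=2$ the second predictor can be eliminated. Put $\lambda=D^2/C_2^2$ and $\Sigma=\mathbb E\,\phi_2\otimes\phi_2$, and define
$$Q(h)=\min_v\big(\|h-g_v\|_2^2+\lambda\|v\|^2\big)=\|h\|_2^2-\big\|(\Sigma+\lambda)^{-1/2}\,\mathbb E[h\phi_2]\big\|^2. \tag{2}$$

Let $\hat\Sigma$ be the average of $\phi_2\otimes\phi_2$ over the single inputs, and put
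$$\kappa(z,z')=\langle\phi_2(z),(\hat\Sigma+\lambda)^{-1}\phi_2(z')\rangle .$$
The Woodbury identity expresses $\kappa$ through kernel evaluations. We take $m_U=2n$, split the pairs into halves, and estimate $Q$ by
$$\hat Q(h)=\frac1n\sum_{i\le n}h(x_i)^2-\frac1{n^2}\sum_{i\le n<j}h(x_i)\,h(x_j)\,\kappa(z_i,z_j). \tag{3}$$
In effect the first half builds the second-view predictor $\frac1n\sum_{i\le n}h(x_i)\kappa(z_i,\cdot)$. When $n\ll C_2^2$ this predictor can be mostly noise. It is nearly unbiased, however, and the second half only needs its correlations with $\mathcal H$.

For the clipped SVM class, labeled examples $(x_i^L,y_i)$ and a slack budget $S$, the optimization problem is
$$\begin{aligned}
\min_{w,\xi}\quad&\hat Q(f_w)\\
\text{s.t.}\quad&y_if_w(x^L_i)\ge1-\xi_i,\quad \xi\ge0,\quad \mathbf 1^T\xi\le m_LS,\\
&\|w\|\le C_1,\quad |f_w(x_i)|\le B\ \text{ for } i\le 2n.
\end{aligned}\tag{4}$$
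The objective may be indefinite, but we will see that this does no harm. We run the Frank–Wolfe iteration from any feasible point, with step size $D^2/(16B^2)$, and stop as soon as $\hat Q(f_w)\le8D^2$. Each step is a convex problem: it minimizes a linear function under the constraints of (4).

## 3 Theoretical Foundation

### 3.1 Analyzing the Squared Disagreement

**Theorem 1.** *There is an absolute constant $c$ with the following property. Let $P$ be any distribution and let $\mathcal H$ be a class of $[-B,B]$-valued functions satisfying (1). Suppose that*
$$m_U\ge c\left(\frac{B^2C_1^2}{D^4}+\frac{B\,C_1C_2}{D^3}\sqrt{\ln\frac{eC_2}{D}}\right),\qquad m_S\ge c\,\frac{B^4C_2^2}{D^6}\ln\frac{eBC_2}{D}.$$
*Then with probability at least $0.99$ we have $\sup_{h\in\mathcal H}|\hat Q(h)-Q(h)|\le D^2$. On this event the class $\hat{\mathcal F}=\{h\in\mathcal H:\hat Q(h)\le3D^2\}$ satisfies*
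$$\mathcal F^2_{C_2,D}\ \subseteq\ \hat{\mathcal F}\ \subseteq\ \mathcal F^2_{2C_2,2D}.$$

The uniform bound is proved in Appendix B. The inclusions then follow from two consequences of (2):
$$h\in\mathcal F^2_{C_2,D}\ \Rightarrow\ Q(h)\le2D^2,\qquad\quad Q(h)\le t^2D^2\ \Rightarrow\ h\in\mathcal F^2_{tC_2,tD}. \tag{5}$$

For fixed $B$ and $D$ the number of pairs is $O(C_1C_2\sqrt{\log C_2})$. For unclipped outputs we take $B=C_1$ and obtain $O(C_1^4+C_1^2C_2\sqrt{\log C_2})$, which is still nearly linear in $C_2$. We do not claim that the dependence on $B$ or $D$ is optimal.

The recovered class gives two kinds of label bound. The first is a Rademacher bound as in [1], now for the population class. The second uses a skeleton estimate [12, 13], for which we make no claim about running time.

**Corollary 2.** *Under the assumptions of Theorem 1, each of the following holds with probability at least $0.98-\delta$.*

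*(a) Let $\mathcal H$ be the clipped SVM class. If (4) has a feasible point whose clipped function lies in $\mathcal F^2_{C_2,D}$, the iteration stops within $64B^4/D^4$ steps. For every budget $S$ at which it stops, its output satisfies*
$$P(yf_w\le0)\le S+R_{m_L}(\mathcal F^2_{3C_2,3D})+\sqrt{\frac{\ln(1/\delta)}{2m_L}}.$$

*(b) Suppose that $\mathcal F^2_{C_2,D}$ is nonempty and that $\mathcal F^2_{2C_2,2D}$ is covered by $\mathcal N$ balls of radius $\varepsilon$ in $L_1(P)$. A learner given $\varepsilon$ can output $\hat h$ with*
$$P(y\hat h\le0)\le\inf_{h\in\mathcal F^2_{C_2,D}}\mathbb E(1-yh)_++2\varepsilon+2D+\sqrt{\frac{2\ln(2\mathcal N/\delta)}{m_L}}.$$

*Proof.* (a) Write $\hat Q(w)$ for the quadratic form $\hat Q(f_w)$. If $w$ is feasible, or is half the difference of two feasible points, then $f_w$ equals its clipping on all the pairs. Since $0\le Q\le B^2$ on $\mathcal H$, Theorem 1 gives $-D^2\le\hat Q(w)\le2B^2$ for such $w$.

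Let $w^*$ be the feasible point in the statement, so that $\hat Q(w^*)\le3D^2$. If the current point has $\hat Q(w)>8D^2$, then
$$\langle\nabla\hat Q(w),w^*-w\rangle=\hat Q(w^*)-\hat Q(w)-\hat Q(w^*-w)<3D^2-8D^2+4D^2=-D^2 .$$
A step of size $\eta=D^2/(16B^2)$ therefore lowers $\hat Q$ by at least $\eta D^2-8B^2\eta^2=D^4/(32B^2)$. This bounds the number of steps.

At termination the clipped function has $Q\le9D^2$, so by (5) it lies in $\mathcal F^2_{3C_2,3D}$. This class does not depend on the data, and clipping changes neither the sign nor the ramp loss. Fact 6 gives the error bound.

(b) By symmetrization, contraction and (1), the $L_1$ distances within $\mathcal H$ are estimated on $x_1,\dots,x_n$ with expected uniform error at most $cC_1/\sqrt n$. With probability $0.99$ this error is at most $D$.

Choose a maximal subset of $\hat{\mathcal F}$ whose empirical distances exceed $2\varepsilon+D$. Its true distances exceed $2\varepsilon$, so it has at most $\mathcal N$ elements. It covers $\hat{\mathcal F}$ at radius $2\varepsilon+2D$. Minimize the empirical ramp loss over this subset and apply Hoeffding's inequality. ∎

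### 3.2 Analyzing the Limits

To compare different notions of disagreement we use problems in which the reduction is as strong as possible.

**Definition 3.** Let $\mathcal H$ be the clipped SVM class with $B=1$. A distribution is *$(p,D)$-rigid* if

1. $y=f_{w^*}(x)$ and $\|y-g_{v^*}\|_p\le D$ for some $\|w^*\|\le C_1$ and $\|v^*\|\le C_2$;
2. $\min_{|t|\le1}\|h-ty\|_1\le4\|h-g_v\|_p$ for all $h\in\mathcal H$ and all $v$.

It is *exactly rigid* if this holds with $p=1$ and $D=0$. It is then $(p,D)$-rigid for all $p$ and $D$.

On a rigid problem $\mathcal F^p_{2C_2,2D}$ is covered by at most $1+1/D$ balls of radius $9D$. A learner that knows this class and the marginal of $x$ therefore reaches error $O(D)$ with a number of labels that depends only on $D$. For $p=2$, Corollary 2(b) achieves the same with the samples of Theorem 1.

The next theorem says that with too few pairs one needs order $C_1^2$ labels, which is what the first view needs on its own.

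**Theorem 4.** *Let $2\le C_1\le C_2$ and $0<\alpha<1$. Consider any learner, of unlimited running time, that receives $m_L\le C_1^2/40$ labeled examples and outputs a classifier that may use both views. In each case below there are feature maps, independent of the learner, and a distribution of the stated kind on which its expected error is at least $1/6$.*

*(a) The learner knows the marginals of both views and $m_U\le C_1C_2/120$. The distribution is exactly rigid.*

*(b) Let $1\le p<\infty$, $p\ne2$ and $D>0$. The learner knows both marginals and $m_U\le c(p,D,\alpha)\,C_2^{2-\alpha}$. The distribution is $(p,D)$-rigid.*

*(c) The learner knows both marginals and $m_U\le c(\alpha)\,C_2^{2-\alpha}$. The distribution has $y=f_{w^*}$ and $yg_{v^*}\ge1$ for some $\|w^*\|\le C_1$ and $\|v^*\|\le C_2$. Moreover, agreement of signs determines the labeling up to a global sign: for all $w$ and $v$,*
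$$\min_{\pm}P(\pm yf_w\le0)\le c'(\alpha)\,P(f_wg_v\le0). \tag{6}$$

*(d) The learner does not know the marginals, and receives at most $c\,C_2^2/\ln^2(eC_2/C_1)$ unlabeled examples in total, paired or not. The distribution is exactly rigid.*

For fixed $B$ and $D$, parts (a) and (d) show that both sample sizes in Theorem 1 are optimal up to logarithmic factors. Part (b) shows that the exponent in the bound of [1] is optimal for the $L_1$ constraint used there. Table 1 summarizes the results.

| Disagreement | Unpaired data | Pairs sufficient | Pairs necessary |
|---|---|---|---|
| $L_2$ | yes | $C_1C_2\sqrt{\log C_2}$ | $C_1C_2$ |
| $L_2$ | no | $C_2^2\log C_2$ | $C_2^2/\log^2C_2$ |
| $L_1$ | yes | $C_2^2$, from [1] | $C_2^{2-o(1)}$ |
| other finite $p$, or signs | yes | not studied here | $C_2^{2-o(1)}$ |

Table 1: Worst-case orders of the number of unlabeled pairs, for a fixed output bound and a fixed small tolerance.

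## 4 Hard Instances

### 4.1 A Common Construction

The first view will offer two candidates for the label. The second view can reproduce only one of them, and a few pairs do not reveal which.

A *channel* is a finitely supported law $\nu$ of $(s,\psi)\in\{-1,1\}\times\mathbb R^M$, with $\|\psi\|\le1$, that is invariant under $(s,\psi)\mapsto(-s,-\psi)$. For a given $p$, its residual is
$$\operatorname{res}(\nu,K)=\inf_{\|a\|\le K}\|s-\langle a,\psi\rangle\|_{L_p(\nu)}.$$

A *gadget of order $k$* is a random pair of channels $(\nu^+,\nu^-)$ with the following property. Draw the pair, and then draw independently a list of $k$ samples from each channel. The joint law of the two lists must be unchanged when they are exchanged. The gadget is *public* if $\psi$ has the same law in all of its channels.

Given a gadget and a number $K$, put
$$d=\lfloor C_1^2/2\rfloor,\qquad L=\lfloor C_2^2/(2K^2d)\rfloor,\qquad N=dL .$$
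Then $d\ge C_1^2/4$, and $N\ge C_2^2/(4K^2)$ whenever $L\ge1$.

We form $d$ groups of $L$ blocks each. Group $i$ has a hidden uniform bit $\theta_i\in\{1,2\}$. Every block in the group draws its own pair of channels, and places $\nu^+$ in slot $\theta_i$ and $\nu^-$ in the other slot. All these choices are independent, and together they define $P$.

To draw an example, choose a uniform block $(i,l)$ and draw $(s_1,\psi_1)$ and $(s_2,\psi_2)$ independently from its two slots. Set
$$x=(i,s_1,s_2),\qquad z=(i,l,\psi_1,\psi_2),\qquad y=s_{\theta_i},$$
$$\phi_1(x)=\frac{s_1+s_2}2\,e_0+\frac{s_1-s_2}2\,e_i,\qquad \phi_2(z)=\frac{e_{i,l}\otimes(\psi_1,\psi_2)}{\sqrt2}.$$
For a public gadget, neither marginal depends on the hidden choices.

**Lemma 5.** *Suppose that $L\ge1$, $m_L\le d/10$ and $m_U\le\frac k{30}\,dL^{k/(k+1)}$. Then every learner using only these samples has error at least $0.19$, on average over the construction. For a public gadget this remains true when the marginals are known.*

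*Proof.* Put $t=m_U/N\le\frac k{30}L^{-1/(k+1)}$. Let $(i,l)$ be the block of the test example, and consider three events.

- Group $i$ contains a labeled example. This has probability at most $0.1$.
- Block $(i,l)$ contains at least $k$ pairs. This has probability at most $(et/k)^k<0.1$.
- Some block of group $i$ contains at least $k+1$ pairs. This has probability at most $L\,(et/(k+1))^{k+1}<0.01$.

Condition on the blocks of all examples, and suppose that none of these events occurs. Each block of group $i$ then holds at most $k$ observed pairs, counting the test input. By the gadget property, $\theta_i$ is independent of everything observed.

With probability $1/2$ the test input has $s_1\ne s_2$, and its label is then a fair coin. The average error is therefore at least $0.79/4>0.19$. ∎

We may discard realizations of $P$ of total probability $0.02$, and one with expected error at least $0.17>1/6$ will remain.

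We next give two conditions that imply rigidity:

- **(R1)** The average of $\operatorname{res}(\nu^+,K)^p$ over all blocks is at most $D^p$.
- **(R2)** In every group, at least half of the blocks have $\operatorname{res}(\nu^-,\infty)\ge1/2$.

Indeed, $y=f_{w^*}$ for a vector $w^*=(1,\pm1,\dots,\pm1)$, whose squared norm is $d+1\le C_1^2$. To form $v^*$, place $\sqrt2$ times the best vector $a$ in the $\nu^+$ slot of each block. Then $\|v^*\|^2\le2K^2N\le C_2^2$, and (R1) gives the first condition of Definition 3.

For the second condition, note that $\phi_1$ is always a signed basis vector. Every $h\in\mathcal H$ therefore equals some $f_w$ with $w\in[-1,1]^{d+1}$. On group $i$ it has the form $(w_0-\beta_i)y+\beta_is^-$, where $s^-$ is the sign drawn from $\nu^-$. Hence $\|h-w_0y\|_1$ is the average of the numbers $|\beta_i|$.

Within a block, $h-g_v$ is a sum of two independent centered variables, one from each slot. Its $L_p$ norm on the block is thus at least $|\beta_i|\operatorname{res}(\nu^-,\infty)$. Averaging over the blocks and using (R2) gives $\|h-g_v\|_p\ge\frac14\|h-w_0y\|_1$, as required.

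### 4.2 Proof of Theorem 4

**Part (a).** Let $\psi$ be a uniform sign. In $\nu^+$ put $s=u\psi$, for a hidden uniform sign $u$. In $\nu^-$ let $s$ be independent of $\psi$. This is a public gadget of order one, with $\operatorname{res}(\nu^+,1)=0$ and $\operatorname{res}(\nu^-,\infty)=1$. Taking $K=1$ gives $L\ge1$ and $d\sqrt L\ge C_1C_2/4$, so Lemma 5 applies.

This instance also shows that the second view need not be learned in order to help. In a block that was never sampled, $u$ is unknown. Any classifier that uses only $z$ therefore has average error at least $\frac12-2(m_L+m_U)/C_2^2$. When $C_2\gg C_1\sqrt{\log C_2}$, this is close to $\frac12$ at sample sizes for which Corollary 2(b) already succeeds.

**Part (b).** Choose $k$ with $2/(k+1)\le\alpha$. Lemma 10 in Appendix C gives a public gadget of order $k$, and a constant $K=K(p,D,k)$, with
$$\mathbb E\operatorname{res}(\nu^+,K)^p\le D^p/100,\qquad \Pr\big(\operatorname{res}(\nu^-,\infty)\ge\tfrac12\big)\ge\tfrac34. \tag{7}$$
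If $C_1\ge C_2^{1-\alpha}$, or if $C_2$ is below a constant depending on $p,D,\alpha$, the claim follows from (a).

Otherwise $L\ge\lfloor C_2^{2\alpha}/K^2\rfloor\ge8\ln(100d)$. By Markov's inequality, (R1) fails with probability at most $0.01$. By Hoeffding's inequality, (R2) fails with probability at most $de^{-L/8}\le0.01$. Finally,
$$dL^{k/(k+1)}\ge N^{k/(k+1)}\ge c(p,D,\alpha)\,C_2^{2-\alpha},$$
and Lemma 5 applies.

**Part (c).** Choose an odd $k\ge3$ with $2/(k+1)\le\alpha$. Let $\zeta_0,\dots,\zeta_k$ be the unit vertices of a regular simplex centered at the origin. For $u\in\{-1,1\}^{k+1}$, define a channel by $(s,\psi)=\sigma\,(u_j,\zeta_j)$, with a uniform index $j$ and a uniform sign $\sigma$.

For $\nu^+$ take $u$ uniform with $\prod_ju_j=-1$. For $\nu^-$ take it independently, uniform with $\prod_ju_j=1$. In both cases any $k$ coordinates are uniform, so this is a public gadget of order $k$.

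The vectors $(\langle a,\zeta_j\rangle)_j$ are exactly those with zero sum. In $\nu^+$ the vector $u$ is not constant, since $k+1$ is even. Hence $s\langle a,\psi\rangle\ge1$ for some $a$ of norm at most $K=K(k)$. This gives $v^*$.

In $\nu^-$ the vector $u$ is constant with probability $2^{1-k}$, and we then call the block *frustrated*. Suppose that $C_1<C_2^{1-\alpha}$ and that $C_2$ is large. By Hoeffding's inequality, with probability $0.99$ a fraction at least $2^{-k}$ of the blocks in every group is frustrated.

We verify (6) on this event. It is trivial if $w_0=0$, since then $f_w$ vanishes with probability at least $1/2$. By symmetry assume $w_0>0$. If $\operatorname{sign}f_w$ differs from $y$ somewhere on group $i$, there are two possibilities.

- $w_i=0$. Then $f_w$ vanishes on half of the group.
- $\operatorname{sign}f_w=s^-$ on the group. In a frustrated block, the contribution of the $\nu^-$ slot to $s^-g_v$ is nonpositive for at least one $j$. The contribution of the other slot is conditionally symmetric.

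In both cases $P(f_wg_v\le0\mid i)\ge2^{-k}/(2k+2)$, which proves (6). Lemma 5 now applies as in (b).

For the remaining values of $C_1$ and $C_2$ we use the instance of (a). There $s^-$ is independent of $z$, so the same argument gives (6) with constant $2$.

**Part (d).** For $u\in\{-1,1\}^{k+1}$, indexed modulo $k+1$, define a channel by
$$\psi=\frac{s\,e_0+\sigma\,(k+1)(e_j-u_je_{j+1})}{2(k+1)},$$
where the signs $s,\sigma$ and the index $j$ are independent and uniform. Choose $u$ independently for the two channels: uniform with $\prod_ju_j=1$ for $\nu^+$, and uniform with $\prod_ju_j=-1$ for $\nu^-$. This is a gadget of order $k$, but it is not public.

For the weight vector $2(k+1)a$, the prediction error is
$$s(1-a_0)-\sigma(k+1)(a_j-u_ja_{j+1}).$$
In $\nu^+$ it vanishes for $a_0=1$ and $a_{j+1}=u_ja_j$, so we may take $K=2(k+1)^{3/2}$. In $\nu^-$, going around the cycle gives $\sum_j|a_j-u_ja_{j+1}|\ge2|a_0|$. The $L_1$ norm of the error is then at least $\max(|1-a_0|,2|a_0|)\ge2/3$. Every realization is therefore exactly rigid.

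Take $k=\lceil\ln(eC_2/C_1)\rceil$. If $L=0$, then $C_2/C_1$ is bounded by an absolute constant and (a) applies. Otherwise $L\le(C_2/C_1)^2\le e^{2k}$, and
$$\frac k{30}\,dL^{k/(k+1)}\ge\frac{kN}{30e^2}\ge\frac{c\,C_2^2}{k^2}.$$
An unpaired example can be simulated from a pair, so Lemma 5 completes the proof. ∎

## A Appendix: Tools from Rademacher and Gaussian Complexity Theory

With independent uniform signs $\sigma_i$, the Rademacher complexity of a class $\mathcal F$ is
$$R_m(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}\Big|\frac2m\sum_{i\le m}\sigma_if(x_i)\Big| .$$
The ramp loss of $f$ is $\min\{1,(1-yf)_+\}$. We use symmetrization, contraction, Khintchine's inequality and the Sudakov–Fernique comparison in their standard forms [14].

**Fact 6** (see [15]). *For a fixed class $\mathcal F$, with probability at least $1-\delta$ over $m$ labeled examples, every $f\in\mathcal F$ has $P(yf\le0)$ at most its empirical ramp loss plus $R_m(\mathcal F)+\sqrt{\ln(1/\delta)/(2m)}$.*

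**Fact 7** (Maurer [16]). *Write $G(Y)=\mathbb E\sup_{t\in Y}\langle\gamma,t\rangle$. Let $Y\subset\mathbb R^n$ be bounded, let $t_0\in Y$, and let $\Phi$ be a class of $B$-Lipschitz maps from $Y$ to $\mathbb R^n$. Suppose that $\mathbb E\sup_{F\in\Phi}\langle\gamma,F(t)-F(t')\rangle\le C_1\|t-t'\|$ for all $t,t'\in Y$. Then*
$$G(\Phi(Y))\le c\,B\,G(Y)+c\,C_1\operatorname{diam}(Y)+G(\Phi(t_0)).$$

We apply this to the maps $t\mapsto(h(x_i)t_i)_i$ on $Y\cup(-Y)\cup\{0\}$, with $t_0=0$. By (1),
$$\mathbb E\sup_{h\in\mathcal H,\,t\in Y}\Big|\sum_i\gamma_ih(x_i)t_i\Big|\le c\Big(B\,\mathbb E\sup_{t\in Y}|\langle\gamma,t\rangle|+C_1\sup_{t\in Y}\|t\|\Big). \tag{8}$$

**Fact 8** (Rudelson and Vershynin [17]). *Let $b_1,\dots,b_m$, $m\ge2$, be independent copies of a random vector $b$ with $\|b\|\le M$ and $\|\mathbb E\,b\otimes b\|\le1$. Then*
$$\mathbb E\Big\|\frac1m\sum_ib_i\otimes b_i-\mathbb E\,b\otimes b\Big\|\le cM\sqrt{\frac{\ln m}m},$$
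*provided that the right side is less than one.*

**Fact 9** (Tropp [18]). *For independent random symmetric matrices with $0\preceq X_i\preceq I$,*
$$\mathbb E\operatorname{tr}\exp\Big(\sum_iX_i\Big)\le\operatorname{tr}\exp\Big((e-1)\sum_i\mathbb EX_i\Big).$$

The bounds we draw from Facts 8 and 9 do not depend on the dimension. They extend to separable Hilbert spaces by finite-dimensional projection and monotone convergence.

## B Appendix: Uniform Deviation of $\hat Q$

**The single inputs.** Put $\eta=D^2/(4B^2)$. Apply Fact 8 to $(\Sigma+\lambda)^{-1/2}\phi_2$, whose norm is at most $\lambda^{-1/2}$. By Markov's inequality and the bound on $m_S$, with probability at least $0.995$,
$$(1-\eta)(\Sigma+\lambda)\preceq\hat\Sigma+\lambda\preceq(1+\eta)(\Sigma+\lambda). \tag{9}$$
We condition on single inputs for which (9) holds.

Put $b=(\hat\Sigma+\lambda)^{-1/2}\phi_2(z)$, $\Gamma=\mathbb E\,b\otimes b$ and $\mu(h)=\mathbb E[hb]$. Then
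$$\|b\|^2\le1/\lambda,\qquad \Gamma\preceq2I,\qquad \|\mu(h)\|\le\sqrt2\,\|h\|_2 .$$
The term subtracted in (2) is at most $B^2$. Hence (9) gives
$$\big|\,\|h\|_2^2-\|\mu(h)\|^2-Q(h)\big|\le2\eta B^2=D^2/2. \tag{10}$$

Let $\mu(h)+\Delta_1(h)$ and $\mu(h)+\Delta_2(h)$ be the averages of $hb$ over the two halves of the pairs. The normalized double sum in (3) is their inner product. It remains to bound the linear terms $\langle\Delta_j(h),\mu(h)\rangle$ and the quadratic term $\langle\Delta_1(h),\Delta_2(h)\rangle$.

**The sample operators.** For $j=1,2$, let $A_j$ map $v$ to the vector $(\langle b_i,v\rangle)_i\in\mathbb R^n$, where $i$ runs over half $j$. Apply Fact 9 to $X_i=\lambda\,b_i\otimes b_i$. The mean of $X_i$ has trace at most $1$ and eigenvalues at most $2\lambda$. By convexity of the exponential,
$$\mathbb E\,e^{\lambda\|A_j\|^2}-1\le\operatorname{tr}\big(e^{(e-1)n\lambda\Gamma}-I\big)\le\frac{e^{4n\lambda}-1}{2\lambda}.$$
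Since $\lambda\le1$, it follows that $\mathbb E\,e^{\lambda\|A_j\|^2}\le e^{4n\lambda}/\lambda$. Jensen's inequality gives
$$\mathbb E\|A_j\|^2\le\rho^2:=4n+\lambda^{-1}\ln(1/\lambda). \tag{11}$$
Also $\operatorname{tr}\Gamma=\mathbb E\|b\|^2\le\mathbb E\|A_j\|^2$. By independence of the halves,
$$\mathbb E\|A_1A_2^*\|_F^2=n^2\operatorname{tr}\Gamma^2\le2n^2\rho^2,\qquad \mathbb E\|A_1A_2^*\|\le\rho^2. \tag{12}$$
Put $\varepsilon_n=C_1\rho/n$.

**Two symmetrization bounds.** For a fixed vector $v$, Gaussian symmetrization and (1) give
$$\mathbb E\sup_h|\langle\Delta_j(h),v\rangle|\le\frac{cC_1}n\,\mathbb E\|A_jv\|. \tag{13}$$
For a fixed bounded set $V$, Gaussian symmetrization and (8) give
$$\mathbb E\sup_{h,\,v\in V}|\langle\Delta_j(h),v\rangle|\le\frac cn\,\mathbb E\Big[B\sup_{v\in V}|\langle\gamma,A_jv\rangle|+C_1\sup_{v\in V}\|A_jv\|\Big]. \tag{14}$$

**The linear terms.** Let $W$ be the centered Gaussian process with covariance $\mathbb E[hh']$. On a finite subclass of $\mathcal H$, the covariance of $m^{-1/2}\sum_{i\le m}\gamma_ih(x_i)$ converges almost surely to that of $W$ along an i.i.d. sequence $(x_i)$. Thus (1) implies $\mathbb E\sup_h|W(h)|\le C_1$.

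We have $\|A_j\mu(h-h')\|\le\sqrt2\,\|A_j\|\,\|h-h'\|_2$. The Sudakov–Fernique inequality on $\mathcal H\cup(-\mathcal H)$ therefore gives
$$\mathbb E_\gamma\sup_h|\langle\gamma,A_j\mu(h)\rangle|\le\sqrt2\,C_1\|A_j\| .$$
Also $\sup_h\|A_j\mu(h)\|\le\sqrt2B\|A_j\|$. Taking $V=\mu(\mathcal H)$ in (14), we obtain
$$\mathbb E\sup_h|\langle\Delta_j(h),\mu(h)\rangle|\le cB\varepsilon_n .$$

**The quadratic term.** Condition on the first half, and use (14) for the second half with $V=\Delta_1(\mathcal H)$:
$$\mathbb E\sup_h|\langle\Delta_1(h),\Delta_2(h)\rangle|\le\frac cn\,\mathbb E\Big[B\sup_h|\langle\Delta_1(h),A_2^*\gamma\rangle|+C_1\sup_h\|A_2\Delta_1(h)\|\Big]. \tag{15}$$
To bound the right side we condition instead on the second half and on $\gamma$. By (13) and (12),
$$\mathbb E\sup_h|\langle\Delta_1(h),A_2^*\gamma\rangle|\le\frac{cC_1}n\,\mathbb E\|A_1A_2^*\gamma\|\le cC_1\rho .$$
Next use (14) for the first half, with $V$ the image of the unit ball under $A_2^*$. By (12),
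$$\mathbb E\sup_h\|A_2\Delta_1(h)\|\le\frac cn\,\mathbb E\big[B\|A_2A_1^*\gamma\|+C_1\|A_1A_2^*\|\big]\le c\Big(B\rho+\frac{C_1\rho^2}n\Big).$$
So (15) is at most $c(B\varepsilon_n+\varepsilon_n^2)$.

**Conclusion.** By contraction, the first sum in (3) deviates from $\|h\|_2^2$ by at most $cBC_1/\sqrt n\le cB\varepsilon_n$, uniformly in $h$ and in expectation. Altogether,
$$\mathbb E\sup_h\big|\hat Q(h)-\|h\|_2^2+\|\mu(h)\|^2\big|\le c\,(B\varepsilon_n+\varepsilon_n^2),\qquad \varepsilon_n\le\frac{2C_1}{\sqrt n}+\frac{C_1C_2\sqrt{2\ln(C_2/D)}}{Dn}.$$
The bound on $m_U$ makes this expectation at most $D^2/400$. By Markov's inequality, the supremum is at most $D^2/2$ with probability at least $0.995$. Together with (10), this proves Theorem 1. ∎

## C Appendix: A Gadget for Every $p\ne2$

**Lemma 10.** *For $1\le p<\infty$, $p\ne2$, $D>0$ and $k\ge1$, there are a public gadget of order $k$ and a finite $K$ that satisfy (7).*

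*Proof.* The two channels will encode a sign table with a sparse Fourier spectrum and a uniformly random table. By Parseval's identity their spectra have the same $\ell_2$ norm, but other norms separate them.

**Choice of a norm.** Let $q$ be the conjugate exponent of $p$. We choose $r\in(1,\infty)$ as follows:

- for $p=1$, take $r=4$;
- for $1<p<2$, take $r=q$;
- for $p>2$, take $r\in(q,2)$ with $1/r-1/2<1/p$.

Let $r'$ be the conjugate exponent of $r$, and put $\eta=|1/r-1/2|>0$.

For every $R$ there are $M$ and a linear map $J:\mathbb R^R\to\mathbb R^M$ with
$$\|t\|_r\le\|Jt\|_q\le2\|t\|_r .$$
In the first case use a net of norming functionals, and in the second use the identity. In the third, independent $r$-stable variables span an isometric copy of $\ell_r$ in $L_q$ [19], and we approximate $R$ of them by simple functions.

**The channel of a table.** Let $T$ be a large integer, $\Omega=\mathbb F_2^{2T}$ and $R=4^T$. For $u:\Omega\to\{-1,1\}$ write $\hat u(\chi)=\mathbb E_\omega u(\omega)\chi(\omega)$, where $\chi$ runs over the characters of $\Omega$. Then $\|\hat u\|_2=1$.

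Let $\psi_0(\omega)$ be the image under $J$ of the vector $(\chi(\omega))_\chi$. For a number $\tau>0$ chosen below, define the channel $\nu_u$ by
$$s=\sigma u(\omega),\qquad \psi=\sigma\,\psi_0(\omega)+\sigma'\tau M^{1/p}e_j .$$
Here $\omega$, the index $j\le M$ and the signs $\sigma,\sigma'$ are independent and uniform. The law of $\psi$ does not depend on $u$. At the end we rescale $\psi$ into the unit ball, which only changes $K$.

The error $s-\langle a,\psi\rangle$ is a sum of two independent centered variables. Their $L_p$ norms are $\|u-\langle a,\psi_0\rangle\|_{L_p(\Omega)}$ and $\tau\|a\|_p$. The function $\langle a,\psi_0\rangle$ has Fourier coefficients $J^{\top}a$.

By the Hahn–Banach theorem, some $a$ satisfies $J^{\top}a=\hat u$ and $\|a\|_p\le\|\hat u\|_{r'}$. There are finitely many tables, so for some finite $K$ and all $u$,
$$\operatorname{res}(\nu_u,K)\le\tau\|\hat u\|_{r'}. \tag{16}$$
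Conversely, suppose that some $a$ has error of norm $\varepsilon$. Both summands then have norm at most $\varepsilon$, and
$$1=\mathbb E u^2\le\varepsilon+|\langle J\hat u,a\rangle|\le\varepsilon+2\|\hat u\|_r\,\varepsilon/\tau .$$
Consequently,
$$\|\hat u\|_r\le\tau/2\quad\Longrightarrow\quad\operatorname{res}(\nu_u,\infty)\ge1/2. \tag{17}$$

**Matching the moments.** Let $\pi_\infty$ be the uniform law on tables. Let $\pi_t$ be the law of $F\circ\Lambda$, where $\Lambda:\Omega\to\mathbb F_2^t$ is a uniform linear map and $F$ is an independent uniform sign function. Such a table has at most $2^t$ nonzero Fourier coefficients.

Fix $U\subset\Omega$ with $1\le|U|\le k$. The moment $\mathbb E_{\pi_t}\prod_{\omega\in U}u(\omega)$ is the probability that every fibre of $\Lambda$ meets $U$ in an even number of points. The indicator of this event is a multilinear polynomial, independent of $t$, in the indicators of the collisions $\Lambda\omega=\Lambda\omega'$ within $U$. Its constant term is zero.

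A product of collision indicators has mean $2^{-tj}$, where $1\le j\le k$ is the rank of the differences involved. So the moment is a linear combination of $2^{-t},\dots,2^{-kt}$, with coefficients independent of $t$.

The matrix $(2^{-tj})_{1\le t,j\le k}$ is invertible. Hence there are numbers $\ell_1,\dots,\ell_k$ with
$$2^{-Tj}=\sum_{t=1}^k\ell_t\,2^{-tj}\quad(1\le j\le k),\qquad\quad\sum_t|\ell_t|\le c(k)\,2^{-T}.$$
The signed measure $\pi^*=\pi_T-\sum_t\ell_t\pi_t$ has all the above moments equal to zero. On any $k$ points it therefore coincides with $(1-\sum_t\ell_t)\,\pi_\infty$.

Draw a pair of tables $(u,u')$ from the probability law proportional to
$$\pi_T\otimes\pi_\infty+\sum_{\ell_t<0}|\ell_t|\;\pi_t\otimes\pi_\infty+\sum_{\ell_t>0}\ell_t\;\pi_\infty\otimes\pi_t .$$
This measure minus its transpose is $\pi^*\otimes\pi_\infty-\pi_\infty\otimes\pi^*$. The difference vanishes on every event that depends on at most $k$ values of each table. Thus $(\nu_u,\nu_{u'})$, taken in either order, is a public gadget of order $k$.

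Outside an exceptional event of probability $O(2^{-T})$, the pair comes from the first component, in which $u$ is sparse and $u'$ is uniform. From here on, implied constants depend only on $p$, $r$ and $k$.

**Checking (7).** For a uniform table, Khintchine's and Minkowski's inequalities give
$$\mathbb E_{\pi_\infty}\|\hat u\|_{\max(r,r')}^{\,p}=O(R^{-\eta p}). \tag{18}$$
By Hölder's inequality, a table with at most $m$ nonzero coefficients has $\|\hat u\|_{\min(r,r')}\le m^\eta$.

Suppose that $p<2$, so that $r'<2<r$. Take $\nu^+=\nu_u$ and $\nu^-=\nu_{u'}$, and let $\tau$ be a large constant times $R^{-\eta}$. By (18), Markov's inequality and (17), the second part of (7) holds for large $T$. By (16),
$$\mathbb E\operatorname{res}(\nu^+,K)^p=O\big(R^{-\eta p}\,(2^{T\eta p}+2^{-T}R^{\eta p})\big)=O(2^{-T\eta p}+2^{-T}).$$

Suppose that $p>2$, so that $r<2<r'$. Take $\nu^+=\nu_{u'}$, $\nu^-=\nu_u$ and $\tau=2\cdot2^{T\eta}$. By (17), $\operatorname{res}(\nu^-,\infty)\ge1/2$ outside the exceptional event. Every table has spectrum of $\ell_{r'}$ norm at most one, so (16) and (18) give
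$$\mathbb E\operatorname{res}(\nu^+,K)^p=O\big(2^{T\eta p}\,(R^{-\eta p}+2^{-T})\big)=O(2^{-T\eta p}+2^{-T(1-\eta p)}).$$
Here $\eta p<1$ by the choice of $r$.

In both cases the bound tends to zero as $T\to\infty$, so a sufficiently large $T$ gives (7). ∎
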